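# Near-Optimal Delay-Aware Power Control in Polynomial Time for Weakly Interfering, Rate-Limited D2D Links

Claude

*Autonomous unpublished manuscript*

**Abstract**—Delay-aware power control of $K$ interfering device-to-device links is an average cost Markov decision process on $K$ unbounded queues. We show that its curse of dimensionality disappears below an explicit interference level. We assume i.i.d. slots, a peak rate, direct gains bounded above and below, light-tailed arrivals with a stability margin, and a bounded-density condition. If the normalized aggregate interference $\eta$ is below $1$, a randomized policy comes within $\varepsilon$ per link of the optimal cost using $K^3\varepsilon^{-C}$ arithmetic operations per slot. The exponent depends on per-link bounds and on $1-\eta$, but not on $K$. The main step is to prove that value iteration converges geometrically at a rate independent of $K$, although there is no discounting and the delay cost is linear. For every $\eta>1$, approximation is NP-hard over general gain matrices. Finally, we consider Rayleigh fading with no peak rate, bounded per-link parameters and aggregate cross gain $\mathcal L$. There we reach any per-link gap $\varepsilon\ge\exp(-\zeta\mathcal L^{-1/4})$, for a constant $\zeta>0$, in time cubic in $K$ and quasi-polynomial in $1/\varepsilon$.

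## I. Introduction

Device-to-device (D2D) links that share a channel interfere with each other, so the power used by one link affects the backlog of all the others. Minimizing a weighted sum of delay and power is therefore a Markov decision process (MDP) with one coordinate per link. Its solution is described by a *priority function*, whose gradient is the marginal cost of data in each queue. Tabulating this function takes time exponential in the number $K$ of links.

Wang, Zhang and Lau [1] proposed that carrier sensing makes the problem tractable, because it leaves only weak interference among the active links. They derived a first-order approximation of the priority function, justified as the slot length and the cross gains tend to zero. A related treatment of weakly coupled systems is in [2]. This leaves a basic question. At a fixed slot length and a fixed nonzero interference level, can the optimum be approached to any accuracy in polynomial time?

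Other approaches do not answer it. The tradeoffs in [3], [4] concern the limit of large delay. General queueing network control is intractable [5], and static spectrum management is NP-hard [6]. Locality results for networked MDPs [7], [8] impose a contraction condition on the transition kernels. Stochastic approximation for convex multistage programs [9], [10] scales well with the dimension, but its cost grows rapidly with the horizon or the accuracy.

The closest algorithms use multilevel Monte Carlo [11]. They have polynomial complexity for discounted MDPs with a fixed finite action set [12], for finite horizon control of reflected diffusions [13], and for a fixed number of nested conditional expectations [14]. Our problem has a $K$-dimensional action and an undiscounted infinite horizon, and we know of no earlier polynomial-time approximation scheme for it. There are three obstacles.

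- **Average delay.** Nothing discounts the future, and the delay cost has no curvature. The time until all queues empty together can be exponential in $K$, so regeneration gives no useful horizon.
- **Coupled queues.** The feasible rates depend on the backlog, which puts kinks in the per-slot value. Backlogs are unbounded, and a disturbance in one queue can spread to the others.
- **Non-convexity.** The per-slot problem is not convex in the powers.

Sections II and III give the model and remove the third obstacle by a change of variables. Section IV shows that the first two are resolved by the optimal policy itself, which contracts differences between initial backlogs at a rate independent of $K$. A lookahead of $O(\log(1/\varepsilon))$ slots is then enough. Under the assumptions of Section II this yields a fully polynomial approximation scheme for $\eta<1$, and we show that the threshold is sharp. Section V treats the Rayleigh model of [1]. Proofs are in the appendices.

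## II. System Model

Vector inequalities, minima and unmarked products of vectors are componentwise. We write $|\cdot|$ for the Euclidean norm. Slots have unit length and data are measured in nats.

### A. Physical and MAC Layer Model

Let $H_{kj}$ be the power gain from transmitter $j$ to receiver $k$. Let $N_0$ be the noise power and $\Gamma$ the SINR gap. With powers $P\ge0$, link $k$ supports the rate $\log(1+P_k/I_k)$, where

$$I=u+FP,\qquad u_k=\frac{\Gamma N_0}{H_{kk}},\qquad F_{kj}=\frac{\Gamma H_{kj}}{H_{kk}}\ \ (j\ne k),\qquad F_{kk}=0.\tag{1}$$

In each slot, link $k$ has a peak rate $R_k\in[0,\bar R]$, set by the MAC protocol and the available modulation. A link with $R_k=0$ is inactive and stays silent. For such a link we set $u_k=1$ and replace row $k$ and column $k$ of $F$ by zeros.

### B. Bursty Data Source and Queue Dynamics

Let $A(t)\ge0$ be the data that arrived just before slot $t$, with mean $\lambda$. The environments $\xi(t)=(A(t),H(t),R(t))$ are i.i.d. over slots, with arbitrary dependence within a slot. The backlogs $Q(t)$ before service and $x(t)$ after service satisfy $x(0)=0$ and

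$$Q(t)=x(t-1)+A(t),\qquad x(t)=Q(t)-r(t),\qquad r_k=\min\{Q_k,\,R_k,\,\log(1+P_k/I_k)\}.\tag{2}$$

### C. Assumptions

**Assumption 1 (Interference Level $\eta$).** For the power weights $\gamma$ of Problem 1 below, almost surely

$$(1+e^{\bar R})\,Fu\le\eta u,\qquad (1+e^{\bar R})\,F^{\mathsf T}\gamma\le\eta\gamma.\tag{3}$$

**Assumption 2 (Per-Link Regularity).** For some $\kappa\ge2$ and every $k$:

1. The number $u_k$ and the weights $b_k,\gamma_k$ of Problem 1 lie in $[1/\kappa,\kappa]$, and $e^{\bar R}\le\kappa$.
2. $\mathbb E[R_k-A_k]\ge1/\kappa$ and $\mathbb E\,e^{A_k/\kappa}\le\kappa$.
3. $\Pr[R_k>0,\ s\le R_k-A_k\le s+h]\le\kappa h$ for all real $s$ and all $h\ge0$.

Since no policy serves more than $R_k$, the first condition in item 2 is stability with a margin. Item 3 holds if $A_k$ and $R_k$ are independent and either $A_k$ has a bounded density or $R_k$ has one on $(0,\bar R]$.

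**Remark 1 (Carrier Sensing).** The first inequality in (3) bounds $\sum_{j\ne k}H_{kj}/H_{jj}$ over the active links, and the second bounds a similar outgoing sum. Consider a planar network with path loss exponent $a>2$ and fading bounded above and below. Suppose links have length at most $d$ and active transmitters are at least $\delta\ge2d$ apart. Summing over annuli gives $\eta=O((d/\delta)^a)$, so one sensing distance gives $\eta<1$ for every $K$.

Except in Theorem 3 and its proof, we assume $\eta\le1-1/\kappa$. Any $\eta<1$ is covered by enlarging $\kappa$. A *constant* is a positive number determined by $\kappa$ and $\bar R$ that lies between two fixed powers of $\kappa$. The letter $C$ denotes a constant that may change from line to line. No constant depends on $K$.

## III. Delay-Aware Control Framework

### A. Problem Formulation

A policy chooses $P(t)$ from the history up to and including $\xi(t)$, possibly at random.

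**Problem 1 (Delay-Aware Power Control).** Find

$$\theta^*=\inf_{\text{policies}}\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\mathrm{cost}(t)],\qquad \mathrm{cost}(t)=b\cdot Q(t)+\gamma\cdot P(t).\tag{4}$$

With delay weights $\beta_k$ and $b_k=\beta_k/\lambda_k$, this is the objective of [1].

### B. Rates as Control Variables

**Lemma 1 (Convexity of the Power Cost).** For each environment and each $r\in[0,\bar R]^K$ there is a least power vector $P(r)$ that supports $r$, and it supports exactly $r$. Its cost $c(r)=\gamma\cdot P(r)$ satisfies, for some constants $\mu$ and $L_c$,

$$0\le\partial_kc(r)\le\frac{\gamma_ku_ke^{r_k}}{(1-\eta)^2}\le\bar p:=\kappa^5,\qquad \mu\,\mathrm{Id}\preceq\nabla^2c(r)\preceq L_c\,\mathrm{Id}.\tag{5}$$

Both $P(r)$ and $\nabla c(r)$ can be computed in $O(K^3)$ operations.

*Proof:* See Appendix A. ∎

The existence of a least power vector is classical [15]. It lets us treat $r$ as the action and $c(r)$ as its cost.

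### C. The Bellman Operator

For a function $U$ of the backlog after service, define the per-slot problem and the Bellman operator by

$$W_U(q,\xi)=\min_{0\le r\le\min(q,R)}\{c(r)+U(q-r)\},\tag{6}$$

$$\mathcal TU(x)=\mathbb E\big[b\cdot(x+A)+W_U(x+A,\xi)\big].\tag{7}$$

Let $U_0(x)=2\bar p\sum_kx_k$ and $U_n=\mathcal T^nU_0$. Thus $U_n$ is the optimal cost of $n$ slots with terminal cost $U_0$.

## IV. Polynomial-Time Power Control Solution

### A. Convergence to the Priority Function

**Theorem 1 (Dimension-Free Convergence).** Let Assumptions 1 and 2 hold with $\eta\le1-1/\kappa$. There are constants $C,\alpha,L_V$ and a number $\rho\le1-1/C$ with the following property. The Bellman equation $\mathcal TV=V+\theta^*$ has a convex solution $V$ with $L_V$-Lipschitz gradient, and

$$|U_n(x)-n\theta^*-V(x)|\le C\rho^n\mathcal M(x),\qquad \mathcal M(x)=\sum_ke^{2\alpha x_k},\tag{8}$$

for all $n\ge0$ and $x\ge0$. Solving (6) with $U=V$ in every slot is optimal.

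*Proof:* See Appendix B. ∎

The proof rests on a recursion for the gradient. If $r$ solves (6) with $U=U_n$ and $q=x+A$, then

$$\nabla U_{n+1}(x)=b+\mathbb E\,p,\qquad p_k=\begin{cases}\min\{\partial_kU_n(q-r),\ \partial_kc(r)\},&q_k<R_k,\\ \partial_kU_n(q-r),&q_k\ge R_k.\end{cases}\tag{9}$$

**Remark 2 (Interpretation).** By (9), the priority of link $k$ falls on average by $b_k$ per slot until its queue empties, whatever the other queues hold. Each priority is therefore a Lyapunov function for its own queue, and emptying erases a small difference in that queue. Passing the difference to other links requires a change of rates, which the convexity of $c$ limits.

To make this precise we use two familiar devices. One is the pairing of state and adjoint differences from forward-backward equations [16]. The other is the weighting of a distance by a Lyapunov function [17].

### B. Power Control Algorithm

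We evaluate (9) only at the states where it is needed. The telescoping sum below follows the multilevel methods of [11], [12]. Let $\tau=1/(L_c+L_V)$ and $J=\lceil2/(\tau\mu)\rceil$. Every call uses fresh random numbers.

**Algorithm 1 (Lookahead $n$, Accuracy Level $l$).**

- **Slot$(n,l,q,\xi)$.** Start from $r=0$. For $j=0,\dots,l$, repeat $J$ times
$$r\leftarrow\Pi\big(r-\tau[\nabla c(r)-\mathrm{Priority}(n,j,q-r)]\big),$$
where $\Pi$ is the projection onto $0\le r\le\min(q,R)$. Return the final $\hat r$. Also return $\hat p$, computed as in (9) from $\hat r$, with $\mathrm{Priority}(n,l,q-\hat r)$ in place of $\nabla U_n$.

- **Priority$(n,l,x)$.** If $n=0$, return $(2\bar p,\dots,2\bar p)$. Otherwise return $b+\sum_{j=0}^lZ_j$, where $Z_j$ is the mean of $16^{l-j}$ independent copies of $\hat p^{(j)}-\hat p^{(j-1)}$. Each copy draws one environment $\xi$ and takes $\hat p^{(i)}$ from $\mathrm{Slot}(n-1,i,x+A,\xi)$, with $\hat p^{(-1)}=0$.

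- **Control.** In slot $t$, obtain $\hat r$ from $\mathrm{Slot}(n,l,Q(t),\xi(t))$. Reset $\hat r_k=R_k$ wherever $Q_k(t)\ge B:=\bar R(1+2\kappa\bar p)$. Transmit with powers $P(\hat r)$.

We count arithmetic operations, comparisons and exponentials of real numbers. The law of $\xi$ is accessed only through samples.

**Theorem 2 (Fully Polynomial Approximation).** Let Assumptions 1 and 2 hold with $\eta\le1-1/\kappa$, and let $0<\varepsilon\le1/2$. For suitable $n,l\le C\log(1/\varepsilon)$, Algorithm 1 satisfies

$$\frac1T\sum_{t=1}^T\mathbb E[\mathrm{cost}(t)]\le\theta^*+\varepsilon K\qquad\text{for every }T\ge1.$$

It uses at most $\varepsilon^{-C}$ samples and $K^3\varepsilon^{-C}$ operations per slot. With total resources of the same form, $\theta^*$ can be estimated with root mean square error at most $\varepsilon K$.

*Proof:* See Appendix C. ∎

**Remark 3 (Scope).** Replacing $\varepsilon$ by $\varepsilon/K$ gives total error $\varepsilon$ in time polynomial in $K$ and $1/\varepsilon$. The proofs use the radio model only through Lemma 1. They therefore apply to parallel queues with any efficiently computable coupled service cost that vanishes at $0$ and has the constant bounds in (5).

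### C. Sharpness of the Interference Level

**Theorem 3 (Hardness Above the Threshold).** For every $\bar R>0$ and $\eta>1$ there are $\kappa$ and $\varepsilon>0$ for which it is NP-hard to approximate $\theta^*$ within $\varepsilon K$ over networks satisfying Assumptions 1 and 2. This holds with a deterministic symmetric gain matrix and independent uniform arrivals.

*Proof:* See Appendix D. ∎

As $\bar R\to0$, the threshold becomes a total normalized cross gain of $1/2$. The same value appears in the pairwise condition for orthogonal transmission in [18].

## V. Rayleigh Fading Without a Peak Rate

We now return to the model of [1]. The MAC output is $\sigma\in\{0,1\}^K$, and in (2) we take $R_k=\infty$ if $\sigma_k=1$ and $R_k=0$ otherwise. Gains, rates and powers are unbounded, so Assumptions 1 and 2 fail.

**Assumption 3 (Rayleigh Model).** The triples $(A,H,\sigma)$ are i.i.d. over slots, and units are chosen so that $N_0=1$. The $H_{kj}$ are independent exponential variables with means $L_{kj}$, independent of $(A,\sigma)$. For some $\kappa_0\ge2$ and all $k$, the numbers $b_k,\gamma_k,\Gamma,L_{kk}$ and $\Pr[\sigma_k=1]$ lie in $[1/\kappa_0,\kappa_0]$, and $\mathbb E\,e^{A_k/\kappa_0}\le\kappa_0$. Almost surely, for all $k$,

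$$\sigma_k\sum_{j\ne k}\sigma_j(L_{kj}+L_{jk})\le\mathcal L.$$

The arrivals need not have a density, so Poisson traffic is included.

**Theorem 4 (Accuracy Beyond All Orders in the Interference).** Under Assumption 3 there are $\zeta,C_0>0$, depending only on $\kappa_0$, and an absolute $a$ such that the following holds. Whenever

$$\exp(-\zeta\mathcal L^{-1/4})\le\varepsilon\le1/2,$$

Algorithm 1 with suitably chosen artificial peak rates has average cost at most $\theta^*+\varepsilon K$. Here $\theta^*$ is the optimum with no peak rate. The algorithm uses at most $K^3\exp(C_0\log^a(1/\varepsilon))$ operations per slot.

*Proof:* See Appendix E. ∎

For fixed $\kappa_0$, the attainable gap per link vanishes faster than every power of $\mathcal L$. This holds at a fixed slot length and uniformly in $K$.

## VI. Conclusion

For rate-limited links satisfying Assumption 2, delay-aware power control has a fully polynomial approximation scheme when $\eta<1$. It is NP-hard to approximate when $\eta>1$. The positive result comes from a contraction of optimal trajectories whose rate does not depend on the number of queues.

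The algorithm is centralized and our bound on its exponent is large, so we make no claim of practical speed. We do not settle the case $\eta=1$, hardness for gains arising from a planar layout, or accuracies below the range of Theorem 4.

## Appendix A: Proof of Lemma 1

Put $z_k=e^{r_k}$, $s_k=z_k-1$ and $d_k=z_k+1$, with diagonal matrices $S=\mathrm{diag}(s)$ and $D=\mathrm{diag}(d)$. Let $\bar s=e^{\bar R}-1$ and $f=\eta/(2+\bar s)$. By (3), the series

$$I=\sum_{n\ge0}(FS)^nu,\qquad w=\sum_{n\ge0}(F^{\mathsf T}S)^n\gamma$$

converge, with $u\le I\le u/(1-f\bar s)$ and $\gamma\le w\le\gamma/(1-f\bar s)$.

A vector $P$ supports $r$ exactly when $P\ge S(u+FP)$. Iterating this inequality shows that the least solution is $P(r)=SI$, which gives equality. Moreover,

$$FDI=2FI+I-u\le I-\frac{1-\eta}{1-f\bar s}\,u\le\eta I,\qquad\text{and likewise}\qquad F^{\mathsf T}Dw\le\eta w.\tag{10}$$

Let dots denote derivatives along the line $r+th$. Then $\dot I=F\dot P$ and $\dot P_k-s_k\dot I_k=z_kI_kh_k$. Since $\gamma^{\mathsf T}=w^{\mathsf T}(\mathrm{Id}-SF)$, we get $\partial_kc=z_kw_kI_k$. This gives the gradient bound, and it shows that two linear systems suffice for the computation.

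A second differentiation gives

$$\begin{aligned}\ddot c&=\sum_kw_kz_k\big(I_kh_k^2+2h_k\dot I_k\big)=\sum_k\frac{w_k}{z_kI_k}(\dot P_k-s_k\dot I_k)(\dot P_k+d_k\dot I_k)\\&=\sum_k\frac{w_k}{d_kI_k}\Big[\dot P_k^2-d_k^2\dot I_k^2+\frac{(\dot P_k+d_k\dot I_k)^2}{z_k}\Big].\end{aligned}\tag{11}$$

Write $\|v\|_*^2=\sum_kw_kv_k^2/(d_kI_k)$. By Cauchy–Schwarz and the first part of (10),

$$\dot I_k^2\le\eta I_k\sum_jF_{kj}\frac{\dot P_j^2}{d_jI_j}.$$

Multiply by $w_kd_k/I_k$, sum over $k$, and use the second part of (10). This gives $\|D\dot I\|_*\le\eta\|\dot P\|_*$. Hence

$$(1-\eta^2)\|\dot P\|_*^2\le\ddot c\le5\|\dot P\|_*^2,\qquad(1-\eta)\|\dot P\|_*\le\|zIh\|_*\le2\|\dot P\|_*.$$

All of $z_k,d_k,I_k,w_k$ lie between constants, so (5) follows. ∎

## Appendix B: Proof of Theorem 1

Define

$$\underline y(s)=\min\{2\bar p,\ s/(\kappa\bar R)\},\qquad\bar y(s)=2\bar p+\kappa^2(\bar R+s),\qquad Y=\bar y(B+1),$$

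$$\psi(s)=\min\{s,Y\},\qquad\Lambda=\kappa(L_c/2+2\kappa Y),\qquad L_V=2\Lambda Y.$$

Use Assumption 2 and the bound $e^v\le1+v+v^2e^{\max(v,0)}/2$ to fix a constant $\alpha\le\min\{1/(2B+2),\,1/(4\kappa)\}$ such that

$$\mathbb E\,e^{a(A_k-R_k)}\le1-\frac a{2\kappa}\qquad(0<a\le2\alpha).\tag{12}$$

### 1. An invariant class of functions

Let $\mathcal U$ be the set of functions $U$ on $\mathbb R_+^K$ for which there are a map $y$ and a finite number $\Lambda'$ satisfying

$$\underline y(x_k)\le y_k(x)\le\bar y(x_k),\tag{13}$$

$$0\le U(x+h)-U(x)-y(x)\cdot h\le\sum_k\big[\Lambda\psi(y_k(x))h_k^2+\Lambda'|h_k|^3\big]\tag{14}$$

whenever $x,\,x+h\ge0$ and $\|h\|_\infty\le1$. The class contains $U_0$. It is closed under convex combinations because $\psi$ is concave.

Add (14) to its version with the two points exchanged, and subdivide a segment into short pieces. The cubic term vanishes in the limit, leaving

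$$0\le(y(\tilde x)-y(x))\cdot(\tilde x-x)\le L_V|\tilde x-x|^2.$$

Thus $U$ and $L_V|x|^2/2-U$ are both convex, and $y=\nabla U$ is $L_V$-Lipschitz. This bound does not involve $\Lambda'$.

Fix $U\in\mathcal U$ and let $r$ be the unique solution of (6) at $q=x+A$. Set

$$x'=q-r,\qquad y'=y(x'),\qquad\nu_k=(y'_k-\partial_kc(r))^+\,\mathbf 1\{q_k<R_k\},\qquad p=y'-\nu.$$

This is the vector $p$ of (9). By optimality, $y_k'>\partial_kc(r)$ forces $r_k=\min(q_k,R_k)$, and $y'_k<\partial_kc(r)$ forces $r_k=0$. Consequently,

$$p\ge0,\qquad\nu\ge0,\qquad\nu_kx'_k=0,\tag{15}$$

$$(p_k-\partial_kc(r))(\tilde r_k-r_k)\le0\quad\text{for all }\tilde r_k\in[0,R_k],\tag{16}$$

$$r_k=R_k\quad\text{if }q_k\ge B.\tag{17}$$

For (17), note that $q_k\ge B$ gives $y'_k\ge2\bar p$ by (13).

**Lemma 2 (Invariance).** If $U\in\mathcal U$, then $\mathcal TU\in\mathcal U$, with gradient $y^{\mathcal T}(x)=b+\mathbb E\,p$.

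*Proof:* We check the four inequalities in turn.

*Upper bound in (13).* Either $p_k\le\bar p$, or (16) gives $r_k=R_k$ and so $p_k\le\bar y(q_k-R_k)$. Since $\bar y\ge2\bar p$ on $[-\bar R,\infty)$, in both cases $p_k\le\bar y(x_k+A_k-R_k)$. Therefore $y^{\mathcal T}_k\le b_k+\bar y(x_k)-\kappa\le\bar y(x_k)$.

*Lower bound in (13).* If $x_k<\bar R$, then $y_k^{\mathcal T}\ge1/\kappa\ge\underline y(x_k)$. Otherwise $p_k=y'_k\ge\underline y(x_k-\bar R)\ge\underline y(x_k)-1/\kappa$, and adding $b_k$ gives the claim.

Let $\chi_k=\mathbf 1\{x_k\le B+1\}$. When $\chi_k=1$ we now know that $y^{\mathcal T}_k\le Y$. Jensen's inequality therefore gives

$$\mathbb E\,\psi(p_k)\le\psi(y^{\mathcal T}_k-b_k)\le\psi(y^{\mathcal T}_k)-\chi_k/\kappa.\tag{18}$$

*Lower bound in (14).* Let $\tilde r$ be feasible at $q+h$, and put $h'=h-(\tilde r-r)$. Convexity and (16) give $c(\tilde r)-c(r)\ge p\cdot(\tilde r-r)$. Convexity and (15) give

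$$U(x'+h')-U(x')\ge p\cdot h'+\nu\cdot(x'+h')\ge p\cdot h'.$$

Hence $W_U(q+h,\xi)\ge W_U(q,\xi)+p\cdot h$. Now take expectations.

*Upper bound in (14).* Write $r_k=\phi_k\min(q_k,R_k)$ with $\phi_k\in[0,1]$. We may take $\phi_k=1$ if $y'_k>\partial_kc(r)$ and $\phi_k=0$ if $y_k'<\partial_kc(r)$. Put

$$a_k=\min(q_k+h_k,R_k)-\min(q_k,R_k),\qquad o_k=h_k\mathbf 1\{q_k<R_k\}-a_k.$$

Then $0\le o_k\le|h_k|$, and $o_k=0$ outside the event

$$E_k=\{R_k>0,\ |q_k-R_k|\le|h_k|\}.$$

This event has probability at most $2\kappa|h_k|\chi_k$, and on it $y'_k\le Y$. Also $|a_k|\le\chi_k|h_k|$.

The action $r+\phi a$ is feasible at $q+h$. It leaves the backlog $x'+h'$, where $h'=h-\phi a$ and $|h'_k|\le|h_k|$. By (5) and (14),

$$W_U(q+h,\xi)-W_U(q,\xi)-p\cdot h\le\sum_k\Big[(y'_k-\partial_kc(r))^+o_k+\frac{L_c}2a_k^2+\Lambda\psi(y'_k)h_k'^2+\Lambda'|h_k|^3\Big].$$

The first two terms together have mean at most $(2\kappa Y+L_c/2)\chi_kh_k^2=\Lambda\chi_kh_k^2/\kappa$.

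For the third term, $\nu_k=0$ gives $y'_k=p_k$, while $\nu_k>0$ gives $h'_k=o_k$. Hence

$$\psi(y'_k)h_k'^2\le\psi(p_k)h_k^2+Yh_k^2\mathbf 1_{E_k}.$$

Take expectations and apply (18). The terms containing $\chi_kh_k^2$ cancel, which proves (14) for $\mathcal TU$ with $\Lambda'+2\kappa\Lambda Y$ in place of $\Lambda'$. ∎

### 2. Contraction of optimal trajectories

**Lemma 3 (Contraction).** Let $U\in\mathcal U$. Let $X_n^x$ be the final backlog of the optimal $n$-slot policy with terminal cost $U$ and initial backlog $x$. Use the same environments for all $x$. Then, with $\rho\le1-1/C$ independent of $U$,

$$\mathbb E|X_n^x-X_n^0|\le C\rho^n\sqrt{\mathcal M(x)}.$$

*Proof:* First consider one slot, started from $x$ and from $\tilde x=x+h$ with $\|h\|_\infty\le1$. Tildes refer to the second start. Put $\Delta=\tilde r-r$ and $h'=\tilde x'-x'=h-\Delta$. By (17), $\Delta_k=0$ unless $q_k\le B+1$. In particular, $\Delta_k=0$ when $\chi_k=0$.

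By (16) and (5), $(\tilde p-p)\cdot\Delta\ge\mu|\Delta|^2$. By (15),

$$(\tilde p-p)\cdot h'=(\tilde y'-y')\cdot h'+\nu\cdot\tilde x'+\tilde\nu\cdot x',$$

and $\nu_k\tilde x'_k=\nu_k|h'_k|$. Adding gives

$$(\tilde p-p)\cdot h\ \ge\ (\tilde y'-y')\cdot h'+\mu|\Delta|^2+\sum_k\nu_k|h'_k|.\tag{19}$$

Next, $\psi(y'_k)\le\psi(p_k)+\nu_k$, and

$$\psi(p_k)h_k'^2\le\psi(p_k)h_k^2+Y(2|h_k\Delta_k|+\Delta_k^2)\le\psi(p_k)h_k^2+\frac{\chi_kh_k^2}{2\kappa}+C\Delta_k^2.$$

With (18), this gives

$$\mathbb E[\psi(y'_k)h_k'^2]\le\psi(y_k^{\mathcal T}(x))h_k^2-\frac{\chi_kh_k^2}{2\kappa}+\mathbb E[C\Delta_k^2+\nu_kh_k'^2].\tag{20}$$

Finally, if $\chi_k=0$, then $h'_k=h_k$ and $x'_k=x_k+A_k-R_k$, so (12) applies. If $\chi_k=1$, then $\mathbb E\,e^{\alpha x'_k}\le e\kappa$, and $e^{\alpha x'_k}\le e$ wherever $\Delta_k\ne0$. In both cases,

$$\mathbb E[e^{\alpha x'_k}h_k'^2]\le\Big(1-\frac\alpha{2\kappa}\Big)e^{\alpha x_k}h_k^2+C\chi_kh_k^2+C\,\mathbb E\Delta_k^2.\tag{21}$$

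Now define

$$\Phi_U(x,\tilde x)=C_2\,(y(\tilde x)-y(x))\cdot h+\sum_k\big[C_1\psi(y_k(x))+e^{\alpha x_k}\big]h_k^2.$$

Suppose for the moment that $\|h'\|_\infty\le1$ almost surely, so that $\nu_kh_k'^2\le\nu_k|h'_k|$. Choose the constant $C_1$ so that (20) absorbs the term $C\chi_kh_k^2$ in (21). Then choose $C_2$ so that the expectation of (19) absorbs all terms in $\Delta$ and $\nu$. The quantity $\Phi_U$ lies between $\sum_ke^{\alpha x_k}h_k^2$ and a constant multiple of this sum, uniformly over $\mathcal U$. Therefore

$$\mathbb E\,\Phi_U(x',\tilde x')\le\Phi_{\mathcal TU}(x,\tilde x)-\frac\alpha{2\kappa}\sum_ke^{\alpha x_k}h_k^2\le\rho^2\,\Phi_{\mathcal TU}(x,\tilde x).\tag{22}$$

It remains to remove the restriction on $h$ and $h'$. By (13) and (15), $\nu_k,\tilde\nu_k\le Y$. Hence $|\tilde p-p|\le L_V|h'|+2Y\sqrt K\le C\sqrt K$, and (19) gives the pathwise bound

$$|h'|\le|h|+CK^{1/4}|h|^{1/2}.$$

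Fix $n$ and $x$, and cut the segment from $0$ to $x$ into $N$ equal pieces. For large $N$, the trajectories from adjacent points stay within distance $1$ during all $n$ slots.

By Lemma 2 we can apply (22) in each slot. The mean square final distance of two adjacent trajectories is then at most

$$C\rho^{2n}N^{-2}\sum_ke^{\alpha x_k}x_k^2\le C\rho^{2n}N^{-2}\mathcal M(x).$$

Take square roots and sum over the $N$ pieces. ∎

### 3. Convergence of value iteration

Let $g_n=U_{n+1}-U_n$. By (9), $|\partial_kg_0|\le\kappa+2\bar p$, so $g_0$ is $C\sqrt K$-Lipschitz.

For $s\in[0,1]$, the terminal cost $U_0+sg_0$ belongs to $\mathcal U$. Let $X_n^{x,s}$ be the corresponding optimal final backlog. The map $s\mapsto\mathcal T^n(U_0+sg_0)(x)$ is a minimum over policies of affine functions. It is thus concave, with supergradient $\mathbb E\,g_0(X_n^{x,s})$, and

$$g_n(x)=\int_0^1\mathbb E\,g_0(X_n^{x,s})\,ds.$$

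Lemma 3 and $\mathcal M\ge K$ now give $|g_n(x)-g_n(0)|\le C\rho^n\mathcal M(x)$.

The difference $W_{U_{n+1}}(A,\xi)-W_{U_n}(A,\xi)$ lies between the extreme values of $g_n$ on $0\le x\le A$. Hence

$$|g_{n+1}(0)-g_n(0)|\le C\rho^n\,\mathbb E\mathcal M(A)\le CK\rho^n.$$

So $g_n(0)$ has a limit $\theta$, and

$$|g_n(x)-\theta|\le C\rho^n\mathcal M(x).\tag{23}$$

The function $V=U_0+\sum_{n\ge0}(g_n-\theta)$ satisfies (8) with $\theta$ in place of $\theta^*$. Passing to the limit in (7) gives $\mathcal TV=V+\theta$. By the Arzelà–Ascoli theorem, $\nabla U_n\to\nabla V$ locally uniformly. Thus $V$ is convex and nondecreasing, with $L_V$-Lipschitz gradient.

The policy that solves (6) with $V$ has $T$-slot cost $T\theta+V(0)-\mathbb EV(x(T))\le T\theta$. Conversely, every policy satisfies

$$\sum_{t=1}^T\mathbb E[\mathrm{cost}(t)]\ge U_T(0)-\mathbb EU_0(x(T))\ge T\theta-CK-2\bar p\sum_k\mathbb E\,x_k(T).\tag{24}$$

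If its average cost is finite, then $\mathbb E\,x(T)$ is bounded along a subsequence, so that cost is at least $\theta$. Hence $\theta=\theta^*$. ∎

## Appendix C: Proof of Theorem 2

Write $\|Z\|=(\mathbb E|Z|^2)^{1/2}$.

*1. Accuracy.* We prove by induction on $n$ that, for a constant $C_3\ge2$ and all $l$ and $x$,

$$\|\mathrm{Priority}(n,l,x)-\nabla U_n(x)\|\le C_3^n\,2^{-l}\sqrt K.\tag{25}$$

The error is zero for $n=0$. Assume (25) for $n$, and fix $q$ and $\xi$.

The objective in (6) is $\mu$-strongly convex with $(L_c+L_V)$-Lipschitz gradient. An exact projected gradient step therefore contracts the distance to the minimizer $r$ by the factor $1-\tau\mu$, and $(1-\tau\mu)^J\le1/4$. Since each call uses fresh randomness, (25) applies conditionally on the current iterate. The root mean square error after stage $j$ of Slot thus obeys

$$e_j\le\tfrac14e_{j-1}+J\tau C_3^n2^{-j}\sqrt K,\qquad e_{-1}\le\bar R\sqrt K.$$

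The case distinction in (9) depends only on the inputs $q$ and $\xi$, and each branch is Lipschitz. It follows that

$$\|\hat r-r\|+\|\hat p-p\|\le C\,C_3^n\,2^{-l}\sqrt K.\tag{26}$$

Now consider $\mathrm{Priority}(n+1,l,x)$. Its mean telescopes to $b+\mathbb E\,\hat p^{(l)}$, so (26) bounds its bias. Each copy satisfies

$$\|\hat p^{(j)}-\hat p^{(j-1)}\|\le C\,C_3^n\,2^{-j}\sqrt K.$$

For $j\ge1$ this holds because both terms approximate the same $p$. For $j=0$ we also use $0\le p_k\le2\bar p+n\kappa$, which follows from (9).

By independence, the variance is at most

$$C\,C_3^{2n}K\sum_{j=0}^l16^{j-l}4^{-j}\le C\,C_3^{2n}K\,4^{-l}.$$

These constants $C$ do not depend on $C_3$ or $n$. Taking $C_3$ large enough closes the induction.

*2. Work.* Suppose $\mathrm{Priority}(n,j,\cdot)$ costs at most $M32^j$ for all $j$, where $M\ge K^3$. Then $\mathrm{Slot}(n,j,\cdot)$ costs at most $CM32^j$. Hence $\mathrm{Priority}(n+1,l,\cdot)$ costs at most

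$$CM\sum_{j\le l}16^{l-j}32^j\le2CM\,32^l.$$

One slot therefore needs at most $C^{n+1}32^lK^3$ operations. The same count gives $C^{n+1}32^l$ samples.

*3. Performance.* The reset ensures $x_k(t)\le\max\{B,\ x_k(t-1)+A_k(t)-R_k(t)\}$. With (12), this gives $\mathbb E\,e^{2\alpha x_k(t)}\le C$ for all $k$ and $t$.

By (17), the reset coordinates of $\hat r$ are exactly optimal for (6). In the other coordinates $Q_k<B$, so the partial derivatives of the objective are at most $\bar p+Y$ in absolute value. The objective at $\hat r$ thus exceeds its minimum by at most $C\sqrt K\,|\hat r-r|$. By (23) and (26),

$$\mathbb E\big[\mathrm{cost}(t)+U_n(x(t))-U_n(x(t-1))\big]\le\theta^*+CK\big(\rho^n+C_3^n2^{-l}\big).$$

Choose first $n$ and then $l$, both at most $C\log(1/\varepsilon)$, so that the last term is at most $\varepsilon K$. Sum over $t$ and use $U_n(x(T))\ge U_n(0)$. This proves the cost bound, and step 2 gives the stated work.

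*4. Estimating $\theta^*$.* By step 3 and (24), the average cost of a simulated run of $\lceil C/\varepsilon\rceil$ slots has mean within $\varepsilon K$ of $\theta^*$. Its root mean square is at most $CK$, by the moment bound and Minkowski's inequality. Average $\lceil C/\varepsilon^2\rceil$ independent runs, and replace $\varepsilon$ by $\varepsilon/2$. ∎

## Appendix D: Proof of Theorem 3

We use the following result [19]. For some $\varepsilon_1>0$, it is NP-hard to approximate the maximum cut of a 3-regular graph on $N$ vertices within $\varepsilon_1N$.

Take $u_k=\gamma_k=1$, $R_k=\bar R$ and $\bar s=e^{\bar R}-1$. Fix $f$ with

$$\frac1{2+\bar s}<f<\min\Big\{\frac\eta{2+\bar s},\ \frac1{\bar s}\Big\}.$$

For symmetric $F$, the series of Appendix A and identity (11) remain valid as long as the row sums of $\bar sF$ are below $1$.

*1. A pair with two optimal states.* Let $c_2$ be the power cost of two links with $F_{12}=F_{21}=f$. At the corner $(\bar R,\bar R)$, in the direction $(1,-1)$, we have $\dot I=-f\dot P$. By (11), $\ddot c_2$ has the sign of $1-f(2+\bar s)$, which is negative.

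The function $c_2$ is a power series in $r$ with nonnegative coefficients, and it is strictly convex in each variable separately. Put $v_0=\partial_1c_2(\bar R,\bar R)$. Then the corner is the unique minimizer of $c_2(r)-v_0(r_1+r_2)$ on $[0,\bar R]^2$.

Fix $v$ slightly below $v_0$. All minimizers of $c_2(r)-v(r_1+r_2)$ are close to the corner, and the corner itself is not one. None is interior, because of the negative curvature. Each of the two adjacent edges contains at most one. By symmetry there are exactly two,

$$r^+=(\bar R,a),\qquad r^-=(a,\bar R),\qquad0<a<\bar R.$$

The powers $(P_1,P_2)$ at $r^+$ differ, since $P_1-P_2=(s_1-s_2)/(1-f^2s_1s_2)$. Let $\bar\lambda=(\bar R+a)/2$.

*2. The network.* Given a 3-regular graph $G$, place one pair at each vertex, so $K=2N$. For every edge, couple the two first links with a symmetric gain $\varsigma$, and likewise the two second links. For small $\varsigma$, Assumption 1 holds and $(f+3\varsigma)\bar s<1$.

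Let $r^i$ be the rates of pair $i$, and $P(r^i)$ its powers in isolation. Expanding the series for $c$ gives, uniformly in $G$ and $r$,

$$c(r)=\sum_ic_2(r^i)+2\varsigma\sum_{ij\in G}P(r^i)\cdot P(r^j)+O(\varsigma^2)N.$$

The remainder is dominated termwise by that of $K\sum_n\bar s^{n+1}(f+3\varsigma)^n$. Over configurations with every $r^i\in\{r^+,r^-\}$, the first two terms have minimum

$$\Theta=Nc_2(r^+)+3\varsigma N(P_1^2+P_2^2)-2\varsigma(P_1-P_2)^2\,\mathrm{maxcut}(G).$$

For general $r$, round each $r^i$ to the nearer of $r^\pm$, at distance $d_i$. This changes the coupling term by $O(\varsigma)\sum_id_i$. By compactness, a pair with $d_i\ge d>0$ exceeds the minimum in step 1 by a positive amount depending only on $d$. For small $\varsigma$, that amount outweighs the pair's share of the change. Since $d$ is arbitrary,

$$c(r)\ge\Theta+v\sum_k(r_k-\bar\lambda)-o(\varsigma)N\qquad\text{uniformly in }G\text{ and }r.\tag{27}$$

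*3. The queues.* Let $A_k$ be uniform on $[\bar\lambda-\varsigma^2,\bar\lambda]$ and let $b_k=\varsigma^2$. Under any policy of finite cost, the time-averaged mean rates tend to $\lambda$ along a subsequence. So (27) gives $\theta^*\ge\Theta-o(\varsigma)N$.

Conversely, alternate between a maximum cut configuration and its mirror image, reducing a rate when its queue is too short. Each link is offered $2\bar\lambda$ in any two consecutive slots, so $Q_k\le2\bar R$. Since $c$ is increasing, $\theta^*\le\Theta+O(\varsigma^2)N$.

Thus $\theta^*=\Theta+o(\varsigma)N$. Fix $\varsigma$ small and then $\varepsilon$ small, independently of $G$. An estimate of $\theta^*$ within $\varepsilon K$ then determines $\mathrm{maxcut}(G)$ within $\varepsilon_1N$. Assumption 2 holds with a $\kappa$ independent of $G$. ∎

## Appendix E: Proof of Theorem 4

In this appendix, $\zeta$ and $C_0$ are positive numbers that depend only on $\kappa_0$ and may change from line to line. Let $\pi\ge C_0$ be a parameter with $4\kappa_0^3\pi^4\mathcal L\le1$.

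*1. A truncated system.* Define

$$\hat R_k(\pi)=\sigma_k\Big(\log\frac\pi{\gamma_ku_k}\Big)^+,\qquad G_k=\Big\{H_{kk}\le\pi,\ \sum_{j\ne k}\sigma_j(H_{kj}+H_{jk})\le\pi\mathcal L\Big\},$$

and impose the peak rates $R_k=\hat R_k(\pi)\mathbf 1_{G_k}$. Given $\sigma$ with $\sigma_k=1$, Jensen's inequality shows that the sum $\Sigma$ in $G_k$ has $\mathbb E\,e^{\Sigma/(2\mathcal L)}\le2$. Hence $\Pr[\sigma_k=1,\ G_k^c]\le e^{-\zeta\pi}$.

When $R_k>0$ we have $\Gamma/\pi\le u_k\le\pi/\gamma_k$, so we may take $e^{\bar R}=\kappa_0^2\pi^2$. Among these links $F_{kj}=u_kH_{kj}$. Thus $(Fu)_k/u_k$ and $(F^{\mathsf T}\gamma)_k/\gamma_k$ are at most $\kappa_0\pi^2\mathcal L$, and Assumption 1 holds with $\eta=1/2$.

Choose $\pi_0$, depending only on $\kappa_0$, so that $R^0_k=\hat R_k(\pi_0)\mathbf 1_{G_k}$ satisfies $\mathbb E[R_k^0-A_k]\ge1$ for all large $\pi$. We take $\pi\ge5\pi_0$, so $R_k^0\le R_k$. The density of $\log H_{kk}$ is at most $1$, which gives item 3 of Assumption 2. That assumption therefore holds with $\kappa=\kappa_0^2\pi^2$. By (5),

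$$\partial_kc(r)\le4\pi_0\quad\text{whenever }r_k<R^0_k.\tag{28}$$

Let $\theta_\pi$ and $V$ be the optimal cost and priority function of the truncated system. A truncated policy that uses least powers runs unchanged in the original system. It therefore suffices to prove

$$\theta^*\ge\theta_\pi-2Ke^{-\zeta\pi}.\tag{29}$$

*2. A sharper bound on $\nabla V$.* Suppose $\partial_kU_n(x)\le a+2\kappa_0(\bar R+x_k)$ for all $x$, with $a\ge4\pi_0$. If $r_k<R_k^0$, then (16) and (28) give $p_k\le4\pi_0$. Otherwise $x'_k\le q_k-R_k^0$. In both cases,

$$p_k\le a+2\kappa_0(\bar R+x_k+A_k-R_k^0).$$

By (9), the bound then holds for $U_{n+1}$ with $a-\kappa_0$ in place of $a$. Starting from a large $a$ and iterating gives

$$\partial_kV(x)\le4\pi_0+2\kappa_0(\bar R+x_k).\tag{30}$$

*3. Allowing data to be dropped.* Let the truncated system also drop amounts $d\ge0$ at price $\pi$ per unit, subject to $r+d\le q$. Let $D_n$ be its optimal $n$-slot cost, with terminal cost $\pi\sum_kx_k$. We claim that, for $h>0$,

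$$D_n(x+h\mathbf e_k)-D_n(x)\ge h\min\{\pi,\ x_k/(\kappa_0\bar R)\}.\tag{31}$$

This is clear for $n=0$. For the induction step, let the system started at $x$ imitate an optimal action of the system started at $x+h\mathbf e_k$. It saves at least $h/\kappa_0$ in holding cost.

- If $x_k<\bar R$, this saving is enough. We can trim $d_k$ and $r_k$ to be feasible without ending at a larger backlog.
- If $x_k\ge\bar R$, keep $r$ and reduce $d_k$ by $h_1=\min(h,d_k)$, which saves $\pi h_1$. If $h_1<h$, the remaining backlog is smaller by $h-h_1$ and is at least $x_k-\bar R$. The induction hypothesis then gives (31).

Put $B_0=\bar R(1+5\kappa_0\pi_0)\le C_0\log\pi$. An optimal action has $r_k\ge R_k^0$ whenever $q_k>B_0$. Otherwise a small increase of $r_k$ would cost at most $4\pi_0$ per unit by (28). It would save at least $5\pi_0$ per unit, through a smaller drop if $d_k>0$ and through (31) if $d_k=0$.

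Hence $x_k(t)\le\max\{B_0,\ x_k(t-1)+A_k(t)-R_k^0(t)\}$. As in (12), $\mathbb E\,e^{\alpha_0(A_k-R_k^0)}\le1-\alpha_0/2$ for some $\alpha_0\in(0,1/\kappa_0]$ depending only on $\kappa_0$. So the optimal dropping policy, for any horizon, satisfies

$$\mathbb E\,e^{\alpha_0Q_k(t)}\le C_0e^{\alpha_0B_0}\le\pi^{C_0}.\tag{32}$$

*4. Dropping gains almost nothing.* By (30),

$$V(q-r)\le V(q-r-d)+\pi\sum_kd_k+\sum_kq_k\big(4\pi_0+2\kappa_0(\bar R+q_k)-\pi\big)^+.$$

The $k$-th term of the last sum vanishes unless $q_k\ge\zeta\pi$. By (32), the mean of that sum is at most $Ke^{-\zeta\pi}$.

Insert this bound in the Bellman inequality

$$\theta_\pi+V(x)\le\mathbb E[b\cdot q+c(r)+V(q-r)],$$

and sum along the optimal $T$-slot dropping policy. By (30) and (32), $\mathbb EV(x(T))$ is bounded in $T$. Therefore

$$\liminf_{T\to\infty}D_T(0)/T\ge\theta_\pi-Ke^{-\zeta\pi}.\tag{33}$$

*5. Dropping imitates every original policy.* Take an original policy of finite cost, with powers $P$, departures $r$ and interference terms $I\ge u$. Serve $r'=\min(r,R)$ and drop $r-r'$, so the backlogs are unchanged.

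The powers $P'_k=(e^{r'_k}-1)I_k$ are at most $P_k$, so they support $r'$. For $\sigma_k=1$ and $s\ge\hat R_k(\pi)$ we have $\gamma_ku_ke^s\ge\pi$. Hence

$$\gamma_k(P_k-P'_k)\ge\gamma_ku_k(e^{r_k}-e^{r'_k})\ge\pi\big(r_k-\hat R_k(\pi)\big)^+.$$

The net extra cost per slot is thus at most $\pi\sum_k\hat R_k(\pi)\mathbf 1_{G_k^c}$. By Cauchy–Schwarz, its mean is at most $Ke^{-\zeta\pi}$. The expected terminal cost is bounded along a subsequence, so

$$\liminf_{T\to\infty}D_T(0)/T\le\theta^*+Ke^{-\zeta\pi}.$$

With (33), this proves (29).

Finally, take $\pi=C_0\log(1/\varepsilon)$ so that $2e^{-\zeta\pi}\le\varepsilon/2$. The condition $4\kappa_0^3\pi^4\mathcal L\le1$ gives the stated range of $\varepsilon$. Apply Theorem 2 to the truncated system with accuracy $\varepsilon/2$. Its exponent is at most a fixed power of $\kappa=\kappa_0^2\pi^2$, which gives the stated running time. ∎
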